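# Short Proofs for Game Theory with Mixed-Strategy Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one player can pay to learn the other's mixed strategy and then best-responds to it, breaking ties in the other's favour. When does this option make both players better off? Kovařík, Sauerberg, Hammond and Conitzer address this question in five theorems about finite two-player games. We give short, self-contained proofs of all five. Deciding whether simulation helps is NP-hard, by a direct many-one reduction from Vertex Cover. Simulation cannot help both players when the simulated player observes the simulator's action; this follows from one small deviation, without the original Pareto-optimality assumption. We also reprove the three positive results. Cheap simulation helps in non-trivial partial-trust games when full trust is valuable enough to the simulated player. It helps in trust-and-coordination games with at least two subgames when being walked out on is costly enough. Finally, it helps in some games where pure-strategy simulation does not.

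## 1 Introduction

An AI agent can be copied and tested before anyone relies on it. Such a test is costly, and it may reveal the probabilities with which the agent acts without revealing its random choices. Kovařík, Sauerberg, Hammond and Conitzer [6] model this as *mixed-strategy simulation*.

Their two most general theorems are the main targets of this paper. The first says that deciding whether simulation improves the equilibria of a game is NP-hard [6, Thm. 4.2]. The second, which they call their main negative result, rules out a Pareto improvement when the simulated player sees the simulator's action before moving [6, Thm. 5.1]. Since they do not single out one theorem for the paper as a whole, we also cover their other three.

### 1.1 Illustrative Example

*Alice, Bob, and a robot.* Bob sends a robot to play the following game from [6] against Alice. The robot defects with probability $\delta$, and Alice can learn $\delta$ at a cost $c>0$.

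| | Cooperate | Defect |
|---|---|---|
| Full Trust | $20,\ 20$ | $-100,\ 100$ |
| Partial Trust | $10,\ 10$ | $-25,\ 25$ |
| Walk Out | $0,\ 0$ | $0,\ 0$ |

*Ruling out simulation with a small deviation.* Delete the middle row, and suppose that Alice sometimes simulates. If trusting a robot gives her a positive payoff, Bob gains by raising $\delta$ slightly. So he sends no such robot, and she cannot recover the cost. This argument never needs to identify Bob's optimal robot.

*Verifying an equilibrium with a linear bound.* Restore the middle row. When Alice simulates, Bob earns at most $\frac{100}{3}(1-\delta)$, with equality at $\delta=\frac{2}{17}$ and $\delta=1$. Against Partial Trust he earns $25-15(1-\delta)$. If Alice simulates with probability $\frac{9}{29}$ and otherwise plays Partial Trust, the slopes cancel, so both of these robots are optimal. One inequality thus handles a continuum of deviations.

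*Simulation as a covering condition.* Alice simulates only if every action she could take without simulating is a mistake against some robot that Bob sends. Suppose that some of her actions are the edges of a graph, and that an edge is a mistake exactly against its endpoints. Then Bob's robots must contain a vertex cover.

### 1.2 Outline and Contributions

Sections 2 and 3 set up the model. Section 4 gives the hardness result (Theorem 1). Bob has a strictly dominant action in our reduction, so the equilibria without simulation are immediate.

Section 5 gives the negative result for arbitrary sets of permitted replies (Theorem 2). It then gives the results on partial trust, coordination and privacy (Theorems 3–5), under hypotheses no stronger than those of [6]. Section 6 compares the proofs with earlier ones, and Section 7 concludes.

Complete proofs are in Appendices A–E. They use no lemma from [6]. The only complexity result they import is the NP-completeness of Vertex Cover [4].

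## 2 Background

Throughout, $\mathcal G=(S_1,S_2,u)$ is a finite game between Alice (player 1) and Bob (player 2). We write $\Delta(X)$ for the distributions on $X$, extend $u$ by expectation, and abbreviate Nash equilibrium to NE.

A **robot** is a mixed strategy $\sigma\in\Delta(S_2)$. We identify $j\in S_2$ with the robot that always plays $j$. Define

$$f(\sigma)=\max_{a\in S_1}u_1(a,\sigma),\qquad h(\sigma)=\max\{u_2(a,\sigma): a\in S_1,\ u_1(a,\sigma)=f(\sigma)\}.$$

An action attaining the second maximum is a **favourable best response** to $\sigma$.

## 3 Simulation Games

### 3.1 Definitions

The definitions are those of [6]. In the **mixed-strategy simulation game** $\mathcal G^c_{\text{m-sim}}$, with $c>0$, Bob's pure strategies are the robots. Alice either plays an action $a\in S_1$ **blindly**, giving payoffs $u(a,\sigma)$, or **simulates**, giving payoffs $(f(\sigma)-c,\ h(\sigma))$.

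In the **pure-strategy simulation game**, simulating instead gives payoffs $\big(\sum_j\sigma_jf(j)-c,\ \sum_j\sigma_jh(j)\big)$.

A **simulation equilibrium** is an NE in which Alice simulates with positive probability. Simulation **introduces Pareto-improving NE** if, for all sufficiently small $c>0$, some NE of the simulation game pays both players strictly more than every NE of $\mathcal G$.

### 3.2 Basic Properties

In a profile of $\mathcal G^c_{\text{m-sim}}$, Alice simulates with probability $p$ and plays $a$ blindly with probability $x_a$, where $p+\sum_a x_a=1$. Bob draws a robot from a distribution $\mu$, whose mean we denote by $y\in\Delta(S_2)$. The robot $\sigma$ earns Bob

$$U(\sigma)=p\,h(\sigma)+\sum_a x_a\,u_2(a,\sigma).$$

In an NE, $\mu$-almost every robot maximises $U$.

**Observation.** *If an NE of $\mathcal G^c_{\text{m-sim}}$ has $p=0$, then $(x,y)$ is an NE of $\mathcal G$ with the same payoffs.*

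*Proof.* Payoffs under blind play depend on $\mu$ only through $y$, and every deviation in $\mathcal G$ is available in the simulation game. ∎

## 4 Computational Results

We start with the problem faced by a designer who must decide whether to enable simulation.

**Theorem 1** (Deciding whether simulation helps; cf. [6, Thm. 4.2]). *Given a finite game $\mathcal G$, consider deciding whether, for all sufficiently small $c>0$, some NE of $\mathcal G^c_{\text{m-sim}}$ is strictly better than every NE of $\mathcal G$ in terms of*

- *(a) both players' utilities,*
- *(b) Alice's utility,*
- *(c) Bob's utility,*
- *(d) any fixed strictly monotonic welfare function, or*
- *(e) $\min\{u_1,u_2\}$.*

*Each of these problems is NP-hard under polynomial-time many-one reductions. The same holds when $c>0$ is fixed.*

*Proof sketch.* Bob can cooperate, defect, or name a vertex of a graph. Defection is dominant, so all NE of $\mathcal G$ are poor for both players. Alice simulates only if Bob's vertices cover every edge. Bob is willing to name a vertex only if Alice often matches it blindly, which she can do for at most $k$ vertices. Conversely, a cover of size $k$ yields a Pareto-improving equilibrium. The full proof is in Appendix A.

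## 5 Effects of Simulation on Welfare

We now turn to classes of games in which the effect of simulation can be determined.

### 5.1 An Informed Co-Player

**Theorem 2** (Simulating a player who moves second; cf. [6, Thm. 5.1]). *Let $\mathcal G_0=(S_1,S_2,u)$ be finite, and fix a non-empty set $A(a)\subseteq S_2$ for each $a\in S_1$. In $\mathcal G$, Alice chooses $a$, Bob observes it and chooses $b\in A(a)$, and the payoffs are $u(a,b)$.*

*For every $c>0$, each NE of $\mathcal G^c_{\text{m-sim}}$ pays Alice no more than some NE of $\mathcal G$. In particular, mixed-strategy simulation does not introduce Pareto-improving NE.*

The statement in [6] is the case where $A(a)$ consists of the Pareto-optimal replies to $a$.

*Proof sketch.* Suppose that a robot offers Alice more than her best backward-induction payoff. Bob can move its reply to her chosen action slightly towards his best reply, and make it best-reply to all other actions. Her choice stays the same and he gains. So no such robot is used in a simulation equilibrium. The full proof is in Appendix B.

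### 5.2 Partial Trust

**Definition** (Partial-trust game). Bob has actions $\mathrm C$ and $\mathrm D$. Alice has an action $\mathrm{WO}$ that always gives $(0,0)$, and each of her other actions $T$ satisfies

$$u_1(T,\mathrm C)>0>u_1(T,\mathrm D),\qquad u_2(T,\mathrm D)>u_2(T,\mathrm C)>0.$$

Let $\mathrm{FT}$ ("full trust") maximise $u_1(\cdot,\mathrm C)$. The defection probability at which $T\ne\mathrm{WO}$ breaks even for Alice is

$$r_T=\frac{u_1(T,\mathrm C)}{u_1(T,\mathrm C)-u_1(T,\mathrm D)}\in(0,1).$$

The game is **non-trivial** if $r:=\max_T r_T>r_{\mathrm{FT}}$.

This class contains the generalised partial-trust games of [6], whose technical conditions (4) and (5) we do not need. Non-triviality agrees with their notion, since $r_T/(1-r_T)=u_1(T,\mathrm C)/(-u_1(T,\mathrm D))$.

**Theorem 3** (Partial trust; cf. [6, Thm. 5.4]). *In a non-trivial partial-trust game, let $M=\max_{T\neq \mathrm{FT}}u_2(T,\mathrm D)$. If $u_2(\mathrm{FT},\mathrm C)\ge M/(1-r)$, then mixed-strategy simulation introduces Pareto-improving NE.*

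*Proof sketch.* As in Section 1.1, $h$ lies below a line that touches it at certain defection and at the last robot that is fully trusted. Alice cancels the slope of this line by mixing simulation with a lower level of trust. The full proof is in Appendix C.

### 5.3 Trust and Coordination

**Definition** (Trust-and-coordination game). Each player chooses a number in $\{1,\dots,n\}$ or opts out. Unless both choose the same number, each receives a baseline payoff, plus $\epsilon>0$ if that player opted out. Subtracting constants, we take both baselines to be $0$. If both choose $k$, they play the subgame

| | $\mathrm C$ | $\mathrm D$ |
|---|---|---|
| $\mathrm T$ | $G_k,\ G'_k$ | $H_k,\ A'_k$ |
| $\mathrm{WO}$ | $N_k,\ H'_k$ | $N_k,\ H'_k$ |

where $H_k<0<\epsilon<N_k<G_k$ and $H'_k<0<\epsilon<G'_k<A'_k$.

**Theorem 4** (Trust and coordination; cf. [6, Thm. 5.9]). *In a trust-and-coordination game with $n\ge2$, if the payoffs $H'_k$ are sufficiently low relative to the other payoffs, then mixed-strategy simulation introduces Pareto-improving NE.*

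In place of $n\ge 2$, [6] assumes that no subgame maximises both players' Stackelberg payoffs. That assumption implies $n\ge2$.

*Proof sketch.* Alice mixes simulation with entering Bob's favourite subgame and walking out. She never trusts blindly, so Bob has nothing to exploit. She chooses the mixture that makes his two best subgames equally attractive. The full proof is in Appendix D.

### 5.4 Privacy

**Theorem 5** (The value of hidden randomness; cf. [6, Thm. 5.11]). *There is a finite game in which mixed-strategy simulation introduces Pareto-improving NE and pure-strategy simulation does not.*

*Proof sketch.* Take any game in which mixed-strategy simulation helps, and add a large side bet on matching pennies. A fair coin protects Bob from mixed-strategy simulation but not from pure-strategy simulation. The full proof is in Appendix E.

## 6 Related Work

The closest work is [6], which contains the model, the five original theorems, and the only earlier proofs of them that we know.

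*Hardness.* The reduction in [6] joins a biclique game, adapted from Sauerberg and Oesterheld [8], to two trust games. It then analyses the equilibria with and without simulation in four claims. Simulation helps there exactly when the biclique is absent, which gives coNP-hardness, and NP-hardness under Turing reductions. Our base game is solved by dominance, and yes-instances map to yes-instances. Using an outside option to control equilibrium supports is a standard device, found in Gilboa and Zemel [3] and Conitzer and Sandholm [1].

*The negative result.* The idea that Bob should best-reply to every action other than Alice's chosen one comes from [6]. That proof constructs an optimal commitment that holds Alice to her maxmin value, and uses Pareto-optimality to compare the players' payoffs. We replace these steps by a small perturbation, in the spirit of Diamond's argument about search costs [2]. Várdy [9] and Morgan and Várdy [7] study related effects of observation costs on commitment.

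*The positive results.* The equilibrium in Theorem 3 is the one found in [6]. Our contribution is to verify it without reducing the strategy spaces. Theorem 4 uses a different equilibrium from theirs, and its proof also checks robots that randomise between subgames. Theorem 5 replaces the password-guessing construction of [5, 6] with matching pennies.

*Pure-strategy simulation.* Kovařík, Oesterheld and Conitzer [5] prove hardness results for pure-strategy simulation. They also describe equilibria in which Bob departs from a baseline with probability proportional to $c$, so that the value of Alice's information equals its cost. The equilibria in Appendices A, C and D follow that pattern.

## 7 Conclusion

The five theorems of [6] can be proved directly in the infinite simulation game, mostly by perturbing a robot or by bounding Bob's payoff with a linear function. Like the original reduction, ours uses games with payoff ties, so it says nothing about games with generic payoffs.

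## A Proof of Theorem 1 (Hardness)

Vertex Cover asks whether a graph $(V,E)$ has a set of at most $k$ vertices that meets every edge. It is NP-complete [4]. We may assume that $2\le k\le|V|$ and that no vertex lies on every edge, since the other instances can be decided in polynomial time.

Put $N=k(k+3)$, and let $\mathcal G$ be the following game, in which Alice chooses the row.

| | $\mathrm C$ | $w\in V$ | $\mathrm D$ |
|---|---|---|---|
| $\mathrm T$ | $(0,\ k+2)$ | $(-1,\ 0)$ | $(-2N,\ k+3)$ |
| $v\in V$ | $(0,\ 1)$ | $(0,\ k+1)$ if $w=v$; otherwise $(-1,\ 0)$ | $(-2N,\ k+3)$ |
| $e\in E$ | $(0,\ -N-1)$ | $(-k,\ -N-1)$ if $w\in e$; otherwise $(0,\ -N-1)$ | $(-1,\ -N)$ |

Column $\mathrm D$ is strictly dominant, so every NE of $\mathcal G$ has payoffs $(-1,-N)$. From the table,

$$f(\mathrm C)=f(w)=0,\qquad h(\mathrm C)=k+2,\qquad h(w)=k+1,\qquad h(\mathrm D)=-N.$$

**Claim A.1.** *Against any strategy of Alice, every robot satisfies $U(\sigma)\le\sum_j\sigma_jU(j)$.*

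*Proof.* The blind terms of $U$ are linear, so it suffices to show that $u_2(a,\sigma)\le\sum_j\sigma_jh(j)$ for each best response $a$ to $\sigma$. If $a$ is an edge, then $u_2(a,j)\le h(j)$ in every column.

Otherwise choose an edge $e$ not containing $a$ (any edge if $a=\mathrm T$). In every column $j$,

$$u_2(a,j)-h(j)\ \le\ u_1(e,j)-u_1(a,j).$$

There are three cases to check.

- If $j=\mathrm C$ or $j=a$, the left side is at most $0$ and the right side is $0$.
- If $j$ is any other vertex, the left side is $-k-1$ and the right side is at least $1-k$.
- If $j=\mathrm D$, the inequality reads $N+k+3\le2N-1$, which holds for $k\ge2$.

Now average over $\sigma$. The right side becomes non-positive, because $a$ is a best response. ∎

**Claim A.2.** *If there is a vertex cover of size at most $k$ and $0<c\le\frac12$, then $\mathcal G^c_{\text{m-sim}}$ has an NE with payoffs $(-c,2)$.*

*Proof.* Enlarge the cover to a set $K$ of size exactly $k$. Alice chooses uniformly among simulation and the $k$ rows in $K$. Bob sends each pure robot $w\in K$ with probability $q=c/(k-1)$, and otherwise sends $\mathrm C$. This is possible since $kq\le2c\le1$.

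Alice earns $-c$ by simulating, and $-(k-1)q=-c$ from each row in $K$. Every other row earns her at most $-kq<-c$; for edges, this holds because $K$ is a cover.

For Bob, $U(\mathrm C)=2$ and $U(\mathrm D)=0$, while $U(w)=2$ for $w\in K$ and $U(w)=1$ for $w\in V\setminus K$. By Claim A.1, no robot earns more than $2$. So both players are best-responding. ∎

**Claim A.3.** *If $\mathcal G^c_{\text{m-sim}}$ has a simulation equilibrium for some $c>0$, then $K=\{w\in V:y_w>0\}$ is a vertex cover of size at most $k$.*

*Proof.* An edge disjoint from $K$ would be a best response to every column in the support of $y$. Playing it blindly would then earn Alice $c$ more than simulating, contradicting $p>0$. So $K$ is a cover.

Let $U^*$ be Bob's equilibrium payoff. Averaging Claim A.1 over $\mu$ gives $U^*\le\sum_jy_jU(j)$, while $U(j)\le U^*$ for all $j$. Hence $U(w)=U^*\ge U(\mathrm C)$ for each $w\in K$. With $X=\sum_{v\in V}x_v$, this says

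$$0\le U(w)-U(\mathrm C)=(k+1)x_w-p-X-(k+2)x_{\mathrm T}.$$

Summing over $w\in K$ gives $|K|(p+X)\le(k+1)X$. Since $p>0$, we obtain $|K|<k+1$. ∎

If a cover of size at most $k$ exists, Claim A.2 gives a strict Pareto improvement on $(-1,-N)$ for every $c\le\frac12$. This is an improvement in each of the senses (a)–(e).

If no such cover exists, Claim A.3 and the Observation show that, for every $c>0$, every NE of the simulation game has payoffs $(-1,-N)$. This is an improvement in none of these senses.

For a fixed cost $c>\frac12$, multiply all payoffs by an integer that is at least $2c$. For welfare functions such as $u_1u_2$ that are monotonic only on positive payoffs, add a large constant to all payoffs, which changes no equilibrium. ∎

## B Proof of Theorem 2 (Informed Co-Player)

For each $a$, let $\beta(a)$ maximise $u_2(a,\cdot)$ over $A(a)$, with ties broken in Alice's favour. Let $a^*$ maximise $u_1(a,\beta(a))$, and call the maximum $z$. Then $(a^*,\beta)$ is an NE of $\mathcal G$ that pays Alice $z$.

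A robot $\sigma$ affects payoffs only through its reply distributions $\sigma_a\in\Delta(A(a))$. Every family of such distributions is realised by some robot, for instance by their product.

Consider an NE of $\mathcal G^c_{\text{m-sim}}$. If $p=0$, the Observation applies. So assume that $p>0$.

**Claim B.1.** *No robot $\sigma$ with $f(\sigma)>z$ maximises $U$.*

*Proof.* Let $a$ be a favourable best response to $\sigma$, so that $u_1(a,\sigma_a)>z$. Every reply in $A(a)$ that is best for Bob pays Alice at most $z$. Hence $\sigma_a$ puts weight on some other reply, and

$$u_2(a,\sigma_a)<u_2(a,\beta(a)).$$

Define a robot $\sigma'$ by

$$\sigma'_a=(1-t)\sigma_a+t\beta(a),\qquad \sigma'_{a'}=\beta(a')\quad\text{for }a'\ne a,$$

with $t>0$ small enough that $u_1(a,\sigma'_a)>z$. All other actions pay Alice at most $z$ against $\sigma'$, so $a$ is her unique best response. Therefore

$$h(\sigma')=u_2(a,\sigma'_a)>u_2(a,\sigma_a)=h(\sigma).$$

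Against each blind action, $\sigma'$ earns Bob at least as much as $\sigma$. Since $p>0$, it follows that $U(\sigma')>U(\sigma)$. ∎

Thus $f\le z$ holds $\mu$-almost surely. Simulating is a best response for Alice, so her equilibrium payoff is $\mathbb E_\mu f-c<z$. ∎

*Remark.* Suppose that no permitted reply can be improved for one player without hurting the other. Then $\beta(a)$ minimises $u_1(a,\cdot)$ over $A(a)$, so $a^*$ guarantees Alice $z$. In that case the proof shows that no simulation equilibrium exists.

## C Proof of Theorem 3 (Partial Trust)

If Alice trusts with positive probability in $\mathcal G$, Bob's only best response is $\mathrm D$, to which her only best response is $\mathrm{WO}$. So every NE of $\mathcal G$ has payoffs $(0,0)$.

Identify a robot with its defection probability $\delta$. The action $\mathrm{FT}$ is a best response exactly on some interval $[0,d]$. By non-triviality it is not a best response at $r_{\mathrm{FT}}$. Hence $d<r_{\mathrm{FT}}$ and $f(d)>0$.

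Since $f$ is the maximum of finitely many affine functions, some action $P$ is a best response throughout an interval $[d,d+\eta]$ with $\eta>0$. We have $P\ne\mathrm{WO}$, because $u_1(P,d)=f(d)>0$.

*Bob's incentives.* Full trust always pays Bob more than $M$, and every other action pays him at most $M$. Therefore:

- on $[0,d]$, the function $h(\delta)=u_2(\mathrm{FT},\delta)$ is positive and increasing;
- on $(d,r]$, we have $h(\delta)/(1-\delta)\le M/(1-r)\le h(0)$;
- on $(r,1]$, Alice walks out and $h(\delta)=0$.

With $\lambda=h(d)/(1-d)$, it follows that $h(\delta)\le\lambda(1-\delta)$ on $[0,1]$, with equality at $d$ and $1$.

Put $s=u_2(P,\mathrm D)-u_2(P,\mathrm C)>0$. Let Alice simulate with probability $p=s/(s+\lambda)$ and otherwise play $P$. Then

$$U(\delta)\le p\lambda(1-\delta)+(1-p)\big(u_2(P,\mathrm D)-s(1-\delta)\big)=(1-p)\,u_2(P,\mathrm D),$$

with equality at $d$ and $1$. So these two robots are optimal, and both pay Bob a positive amount.

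*Alice's incentives.* Let Bob send robot $1$ with probability $q=c/(-u_1(P,\mathrm D))$, and robot $d$ otherwise. For small $c$, the mean defection probability lies in $[d,d+\eta]$, so $P$ is an optimal blind action. Both $P$ and simulation earn $(1-q)f(d)-c$, which is positive for small $c$.

The profile is therefore an NE in which both payoffs are positive. ∎

## D Proof of Theorem 4 (Trust and Coordination)

*Equilibria of $\mathcal G$.* Suppose that an NE reaches subgame $k$ with positive probability. If Alice ever trusts there, Bob always defects there, and she would rather walk out. So she always walks out there, and Bob would rather opt out than choose $k$, a contradiction. Thus no subgame is reached. Any number in a player's support would then earn $0<\epsilon$, so both opt out and the payoffs are $(\epsilon,\epsilon)$.

*A linear bound.* Let $R_k$ be the robot that enters subgame $k$ and defects with probability $d_k=(G_k-N_k)/(G_k-H_k)$. Trusting it and walking out on it both pay Alice $N_k>\epsilon$. Hence $f(R_k)=N_k$ and

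$$h(R_k)=v_k:=(1-d_k)G'_k+d_kA'_k>\epsilon.$$

The numbers $v_k$ do not depend on the payoffs $H'_k$. Relabel the subgames so that $v_1\ge v_2\ge\dots\ge v_n$.

If a robot $\sigma$ opts out with probability $\alpha_0$ and enters subgame $k$ with probability $\alpha_k$, then

$$h(\sigma)\le\alpha_0\epsilon+\sum_{k\ge1}\alpha_kv_k.$$

Indeed, Bob gets at most $\alpha_0\epsilon$ unless Alice's best response is to trust in some subgame $k$ with $\alpha_k>0$. In that case the robot's conditional defection probability there is at most $d_k$, so Bob gets at most $\alpha_0\epsilon+\alpha_kv_k$.

*Bob's incentives.* Let Alice simulate with probability

$$p=\frac{-H'_1}{v_1-v_2-H'_1}\in(0,1],$$

and otherwise enter subgame $1$ and walk out. Then $pv_1+(1-p)H'_1=pv_2$. Since $p\to1$ as $H'_1\to-\infty$, we have $pv_2>\epsilon$ when $H'_1$ is sufficiently low. Consequently,

$$U(\sigma)\le\alpha_0\epsilon+\alpha_1\big(pv_1+(1-p)H'_1\big)+\sum_{k\ge2}\alpha_k\,pv_k\le pv_2,$$

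with equality at $R_1$ and $R_2$.

*Alice's incentives.* Let Bob send $R_2$ with probability $q=c/N_2$, and $R_1$ otherwise. Simulating and blindly entering subgame $1$ both earn Alice $(1-q)N_1$. Her other options earn $c$, $0$ or $\epsilon$, all of which are lower for small $c$.

The profile is therefore an NE in which both payoffs exceed $\epsilon$. ∎

## E Proof of Theorem 5 (Privacy)

Let $\mathcal G_0$ be a game in which mixed-strategy simulation introduces Pareto-improving NE, such as a yes-instance from Appendix A. Choose $L$ so that its payoffs lie in $[-L,L]$.

In $\mathcal G$, each player chooses an action of $\mathcal G_0$ together with a side of a coin. On top of the payoffs of $\mathcal G_0$, Bob pays Alice $Z=4L+1$ if the coins match, and she pays him $Z$ otherwise. Expected payoffs depend only on the marginals in the two component games, and each player can choose these freely. So every NE of $\mathcal G$ induces an NE of each component, and has the payoffs of an NE of $\mathcal G_0$.

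*Mixed-strategy simulation.* Alice's best responses in $\mathcal G$ are pairs of best responses in the components. Simulating a robot that plays heads with probability $\theta$ therefore gives the simulation payoffs of $\mathcal G_0$, plus a transfer of $Z|2\theta-1|$ from Bob to Alice.

Take a Pareto-improving NE of the simulation game of $\mathcal G_0$. Attach an independent fair coin to each blind action, and put one inside each robot. The expected transfer is zero, and no unilateral deviation moves it in the deviator's favour. So this is an NE of $\mathcal G^c_{\text{m-sim}}$ with the same Pareto-improving payoffs.

*Pure-strategy simulation.* Alice can secure at least $Z-L-c$ by simulating, and the two payoffs always sum to at most $2L$. For $c<1$, every NE therefore pays Bob at most $3L+c-Z<-L$. This is less than he receives in any NE of $\mathcal G$. ∎
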